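\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\Err}{\mathscr{E}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\Len}{\mathscr{L}}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{\bf Interval Estimation of Bounded Means from the Sample Size of Inverse Sampling: The Least Average Length to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how short a nonrandomized confidence interval for the mean $\mu$ of a $[0,1]$-valued variable can be if it depends only on the number of i.i.d.\ samples needed for their sum to reach a threshold. We fix the confidence level, average the length over a compact range of means in $(0,1)$, and let the threshold grow. The least average length then exceeds the normal approximation for Bernoulli data by $(1+\mu+o(1))/(2m)$, where $m$ is the expected sample size. For intervals with monotone limits, we also find this second-order term when a positive constant is added to the samples, and when the sample size is fixed and only the sample mean is used. Adding a constant never lowers the term, and inverse sampling has a smaller term than fixed-size sampling exactly when $\mu<1-1/\sqrt2$.
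\end{abstract}

\section{Inverse Sampling}

A standard way to estimate the mean of a variable in $[0,1]$ is to count the samples needed for their sum to reach a threshold \cite{Haldane,Dagum}. Chen \cite{Chen} showed that this count alone yields a confidence interval that is valid for every distribution on $[0,1]$. His construction bounds each of the two error probabilities by Hoeffding's inequality \cite{Hoeffding} and adds the bounds. Our objective is to find how far any interval based on the count can improve on it when the threshold is large.

Much is known for Bernoulli data. Crow \cite{Crow} minimized total length through acceptance sets of least cardinality, and Doi, Holladay and Schilling \cite{Doi} adapted this approach numerically to inverse binomial sampling. Mendo and Hernando \cite{Mendo} found the best confidence that can be guaranteed for a prescribed ratio of the limits. Thulin \cite{Thulin} expanded the length of the Clopper--Pearson interval. For general bounded variables, tail bounds that are sharp up to a constant factor are due to Bentkus \cite{Bentkus}, and exact one-sided problems for the sum are studied in \cite{Meester,Phan}. Gaffke's interval, which uses all the observations of a sample of fixed size, is now known to be valid \cite{VT} and efficient to first order \cite{Ming}.

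One-sided bounds, however sharp, do not settle our question, because no distribution is worst for both tails at once. We therefore compute the worst case of the two tails together, including the first correction to the normal approximation. This gives a lower bound on average length and an interval that matches it to second order. To our knowledge, the second-order optimum over all bounded variables was not known for inverse sampling or for the mean of a sample of fixed size.

Let $X\in[0,1]$ have mean $\mu\in(0,1)$, let $X_1,X_2,\ldots$ be i.i.d.\ copies of $X$, and put $S_n=X_1+\cdots+X_n$. For $\gamma>0$ and $\beta\ge0$ we consider the following scheme:

\medskip
{\it Stop at the first sample size $N$ for which $S_N+\beta N\ge\gamma$.}
\medskip

\noindent The scheme of \cite{Chen} is the case $\beta=0$. A positive $\beta$ corresponds to inverse sampling of the translated variable $X+\beta$.

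Throughout, $\delta\in(0,1)$ is fixed. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, put $\Pb=1-\Phi$, and define $z>0$ by $\Pb(z)=\delta/2$. The fractional part of $t$ is $\fr t$.

\section{Worst-Case Coverage}

A {\it window} consists of integers $1\le a\le b$ and real numbers $x\ge x'$. Its error is
\[
\Err(X)=\Pr\{S_a\ge x\}+\Pr\{S_b<x'\}.
\]
If $x=\gamma-\beta a$ and $x'=\gamma-\beta b$, this is $\Pr\{N\notin(a,b]\}$. If $a=b$, it is $\Pr\{S_a\notin[x',x)\}$. Let $\Err^*$ be the supremum of $\Err(X)$ over all $X\in[0,1]$ with mean $\mu$. Define
\[
\ell=b-a,\quad \tau=x-x',\quad w=\mu\ell+\tau,\quad
\Lambda=\max\{\mu(\ell+\tau),\,(1-\mu)\tau\},\quad r=\frac{w}{2\Lambda}.
\]
The two numbers in the maximum add up to $w$, so $\frac12\le r\le1$. Finally, let
\[
s=\sqrt{a\mu(1-\mu)},\qquad y=\frac{x-a\mu}{\sqrt{a\mu(1-\mu)}},\qquad y'=\frac{b\mu-x'}{\sqrt{b\mu(1-\mu)}}.
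\]

\begin{theorem}\label{t1}
Along any sequence of means and windows such that $s\to\infty$, $y\to z$ and $y'\to z$,
\[
\Err^*\le\Pb(y)+\Pb(y')+\frac{\phi(z)}{s}\,\Pi+o\Big(\frac1s\Big),\qquad\text{where }\ \Pi=1-r+r\fr\tau .
\]
If $\limsup\fr\tau<1$, then equality holds, even when the supremum is restricted to two-point distributions.
\end{theorem}

Appendix A contains the proof. The theorem is in the spirit of Esseen's optimization of the lattice term in the normal approximation \cite{Esseen}. Here the extremal distribution changes with the sample size, and the lattice terms of the two tails constrain each other.

For the scheme of \cite{Chen} we have $\tau=0$ and $\Pi=\frac12$, whereas a Bernoulli variable produces no such correction. The nearly extremal variables take the values $1$ and $u\approx1/\ell$. Between times $a$ and $b$ their small values add up to almost one extra success, which contributes $1$ to $\Pi$. The accompanying loss of variance subtracts $\frac12$.

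\section{Interval Estimation}

A {\it procedure} assigns a Borel set $C(n)\subseteq[0,1]$ to each possible value $n\ge\gamma/(1+\beta)$ of $N$. In particular, it is not randomized. It is {\it valid} if $\Pr\{\mu\in C(N)\}\ge1-\delta$ for every $X\in[0,1]$ with mean $\mu\in(0,1)$. It is {\it monotone} if $C(n)=[\underline\mu(n),\overline\mu(n)]$ with both limits nonincreasing in $n$.

Fix an interval $J=[\mu_1,\mu_2]$ with $0<\mu_1<\mu_2<1$. We measure the average length over $J$ by
\[
\W(C)=\sum_n\frac{\gamma}{n(n+1)}\,|C(n)\cap J| ,
\]
where $|\cdot|$ is Lebesgue measure. The weights are the gaps between consecutive values of the estimate $\gamma/n-\beta$, so $\W$ is the area of the confidence belt over $J$. When $\beta=0$ and $\gamma$ is an integer, $\W$ is also the expectation of $|C(N)\cap J|$ for Bernoulli data with a uniformly distributed parameter.

Put $m=\gamma/(\mu+\beta)$. By Wald's identity, $\E[N]=m+O(1)$ for $\mu\in J$. For a function $c$, which we call the {\it excess}, let
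\[
\Len[c]=\int_J\bigg(2z\sqrt{\frac{\mu(1-\mu)}{m}}+\frac{c(\mu)}{m}\bigg)\,d\mu .
\]
The lower bound for the scheme of \cite{Chen} requires neither monotonicity nor connected confidence sets.

\begin{theorem}\label{t2}
Let $\beta=0$. As $\gamma\to\infty$, uniformly over all valid procedures,
\[
\W(C)\ge\Len\Big[\frac{1+\mu}{2}\Big]-o\Big(\frac1\gamma\Big).
\]
\end{theorem}

We prove this in Appendix B. The next result shows that the excess $\frac{1+\mu}2$ is the best possible.

\begin{theorem}\label{t3}
Let $\beta=0$ and $0<\eta<\frac14$. There is a constant $D=D(\delta,\eta)$ with the following property. Put $\widetilde\sigma=\sqrt{\gamma(1-\mu)+D}$ and
\[
a(\mu)=\Big\lfloor\frac{\gamma-z\widetilde\sigma}{\mu}\Big\rfloor,\qquad
b(\mu)=a(\mu)+\Big\lceil\frac{2z\widetilde\sigma+\frac12+\eta}{\mu}\Big\rceil .
\]
For every $\gamma\ge D$, the sets $C(n)=\{\mu\in(0,1):a(\mu)<n\le b(\mu)\}$ are intervals and form a valid procedure. As $\gamma\to\infty$,
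\[
\W(C)=\Len\Big[\frac{1+\mu}{2}+\eta\Big]+o\Big(\frac1\gamma\Big).
\]
\end{theorem}

The proof, in Appendix C, does not produce a numerical value of $D$.

In the intervals of \cite{Chen}, the leading term of the length has $\sqrt{2\ln(2/\delta)}$ in place of $z$, a factor of about $1.39$ when $\delta=0.05$. Better tail bounds remove that factor, but allotting $\delta/2$ to each tail causes a further loss. To see this, let $\gamma$ be an integer and let each of two monotone limits err with probability at most $\delta/2$. Bernoulli variables force $\underline\mu(n)$ to be at most the lower Clopper--Pearson limit for $\gamma$ successes in $n$ trials. Variables with values $0$ and $1-v$, $v\downarrow0$, force $\overline\mu(n)$ to be at least the upper Clopper--Pearson limit for $\gamma$ successes in $n-1$ trials. By the expansions in \cite[Theorem 1]{Thulin}, for $\widehat\mu=\gamma/n\in J$,
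\[
\overline\mu(n)-\underline\mu(n)\ge2z\sqrt{\widehat\mu(1-\widehat\mu)/n}+(1+\widehat\mu)/n-O(n^{-3/2}).
\]
This second-order term is twice the optimal one. Such differences have an unbounded cost in samples, since offsetting an excess of $\frac12$ requires raising the threshold by about $\sqrt\gamma/(2z\sqrt{1-\mu})$.

We next ask whether translating the variable can help. The answer depends on the arithmetic of $\beta$.

\begin{theorem}\label{t4}
Fix $\beta\ge0$. If $\beta$ is rational, let $Q$ be its denominator in lowest terms, with $Q=1$ for $\beta=0$. If $\beta$ is irrational, put $1/Q=0$. As $\gamma\to\infty$, the infimum of $\W$ over valid monotone procedures is $\Len[c_\beta]+o(1/\gamma)$, where
\[
c_\beta(\mu)=1+\frac{\mu+\beta}{2}-\Big(1+\frac1Q\Big)\frac{\mu+\beta}{4\max\{\mu(1+\beta),\,(1-\mu)\beta\}} .
\]
For every $\beta>0$ we have $c_\beta(\mu)\ge c_0(\mu)=\frac{1+\mu}2$, with equality for at most one $\mu$.
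\end{theorem}

See Appendix D for the proof. The untranslated scheme is thus the unique best member of this family. Moreover, $c_\beta\to c_0+\frac14$ as $\beta\downarrow0$, so even a very small fixed translation has a definite cost.

For comparison, consider a sample of fixed size $m$. A monotone procedure is now an interval $C(t)=[\underline\mu(t),\overline\mu(t)]$ whose limits are nondecreasing functions of the sample mean $t$. Its belt has area $\W(C)=\int_0^1|C(t)\cap J|\,dt$.

\begin{theorem}\label{t5}
For a fixed sample size $m\to\infty$, the infimum of $\W$ over valid monotone procedures is $\Len[c_{\rm fix}]+o(1/m)$, where
\[
c_{\rm fix}(\mu)=1-\frac{1}{4\max\{\mu,1-\mu\}} .
\]
We have $c_0(\mu)<c_{\rm fix}(\mu)$ if and only if $\mu<1-1/\sqrt2$.
\end{theorem}

This is proved in Appendix E.

\section{Conclusion}

We have found the first two terms of the least average length of confidence sets based on the sample size of inverse sampling. Among monotone intervals, the second term is smallest without translation, and it is below its fixed-sample counterpart for means less than $1-1/\sqrt2\approx0.293$. The lower bounds concern nonrandomized procedures that use a single statistic, at a fixed confidence level. Procedures that use the individual observations can adapt to the variance and are not subject to them.

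\appendix

\section{Proof of Theorem 1}

We use three classical facts, in which $C_0$ is an absolute constant.
\begin{itemize}
\item {\it Berry--Esseen inequality} \cite[XVI.5]{Feller}. For $X\in[0,1]$, the distribution function of the standardized sum $S_n$ is within $C_0/\sqrt{\Var S_n}$ of $\Phi$.
\item {\it Smoothing inequality} \cite[XVI.3]{Feller}. Let $F$ be a distribution function, and let $G$ be a differentiable function of bounded variation with the same limits at $\pm\infty$. If $\widehat F,\widehat G$ are their Fourier--Stieltjes transforms and $H>0$, then
\[
\sup|F-G|\le\frac1\pi\int_{-H}^H\frac{|\widehat F(t)-\widehat G(t)|}{|t|}\,dt+\frac{24\sup|G'|}{\pi H}.
\]
\item {\it Local limit theorem} (see \cite{Pitman}). If $B$ is binomial with variance $V>0$, then $\Pr\{B=k\}$ is within $C_0/V$ of $V^{-1/2}\phi\big((k-\E B)/\sqrt V\big)$ for all integers $k$. In particular, $\max_k\Pr\{B=k\}=O(V^{-1/2})$.
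\end{itemize}

All limits in this appendix are taken along the sequence in the theorem. Since
\[
s^2(b/a-1)\le\mu\ell\le w=ys+y's\sqrt{b/a},
\]
we have $b/a=1+O(1/s)$ and $w\sim2zs$.

The distribution of $X$ may vary along the sequence. Define $\rho\in[0,1]$ by
\[
\Var X=(1-\rho)\mu(1-\mu),\qquad\text{that is,}\qquad \E[X(1-X)]=\rho\mu(1-\mu).
\]
In Lemmas \ref{l1}--\ref{l3} we assume that $\rho=O(1/s)$.

Fix $0<\vep<\frac14$. Call $X$ {\it low} if $X\le\vep$, {\it high} if $X\ge1-\vep$, and {\it middle} otherwise. Let $q_0,p_0,\omega$ be the respective probabilities, and put $u=\E[X\mid\text{low}]$ and $v=\E[1-X\mid\text{high}]$. Then
\[
(1-\vep)(q_0u+p_0v+\vep\omega)\le\rho\mu(1-\mu),\qquad |p_0-\mu|\le q_0u+p_0v+\omega .
\]
Hence $\omega$, $p_0-\mu$ and $q_0-(1-\mu)$ are $O(\mu(1-\mu)/s)$, and
\begin{equation}\label{uv}
\frac u\mu+\frac{v}{1-\mu}\le\frac{(1+o(1))\rho}{1-\vep},\qquad b\,(q_0u+p_0v+\omega)=O(s).
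\end{equation}

Let $U$ be uniform on $[-\frac12,\frac12]$ and independent of the samples. Adding $U$ is the usual device for a fixed lattice distribution \cite[XVI.4]{Feller}. It also works for our varying distributions.

\begin{lemma}\label{l1}
For $n\in\{a,b\}$, let $s_n^2=\Var S_n$ and $\lambda_n=n\E(X-\mu)^3/s_n^3$. Then $|\lambda_n|\le1/s_n$ and, uniformly in $h$,
\[
\Pr\{S_n+U\le n\mu+s_nh\}=\Phi(h)+\tfrac16\lambda_n(1-h^2)\phi(h)+o(1/s).
\]
\end{lemma}

\begin{proof}
Note that $s_n\sim s$. Let $\chi$ be the characteristic function of $X-\mu$. We apply the smoothing inequality to
\[
\widehat F(t)=\chi(t)^n\,\frac{\sin(t/2)}{t/2},\qquad
\widehat G(t)=e^{-s_n^2t^2/2}\big(1+\tfrac16\lambda_n(is_nt)^3\big).
\]
The third and fourth absolute moments of $X-\mu$ are at most its variance. Thus $|\lambda_n|\le1/s_n$, and for $|t|$ below a small absolute constant $t_0$,
\[
n\ln\chi(t)=-\tfrac12s_n^2t^2+\tfrac16\lambda_n(is_nt)^3+O(s_n^2t^4).
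\]
In this range $|\widehat F-\widehat G|=O\big((t^2+s_n^2t^4+s_n^4t^6)e^{-s_n^2t^2/4}\big)$, which contributes $O(s^{-2})$ to the integral.

Now fix $H$ and let $t_0\le|t|\le H$, where $\widehat G$ is exponentially small. Write $\|t\|$ for the distance from $t$ to $2\pi\mathbb Z$, so that $1-\cos t\ge\|t\|^2/5$. By Markov's inequality, with probability at least $p_0q_0/2$ the sample $X_1$ is high, $X_2$ is low, and $1-X_1+X_2\le2(u+v)$. Therefore
\[
1-|\chi(t)|^2=\E[1-\cos t(X_1-X_2)]\ge\frac{p_0q_0}{10}\big(\|t\|-2H(u+v)\big)_+^2 .
\]
Since $|\sin(t/2)|\le\|t\|/2$, it follows that
\[
|\widehat F(t)|\le\frac{\|t\|}{t_0}\exp\Big(-\frac{np_0q_0}{20}\big(\|t\|-2H(u+v)\big)_+^2\Big).
\]
As $np_0q_0\sim s^2$ and $u+v=O(1/s)$, this range also contributes $O(s^{-2})$. Hence $\limsup s\sup|F-G|$ is at most an absolute constant times $1/H$, and $H$ is arbitrary.
\end{proof}

To remove $U$, we represent $S_n$ as a function of a binomial variable. Take independent i.i.d.\ sequences $(Y_i)$, $(Z_i)$ and $(V_i)$, distributed as $1-X$ given high, $X$ given low and $X$ given middle. For $n\in\{a,b\}$, let $M=M_n$ be binomial $(n,\omega)$ and independent of these sequences. Put
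\[
T_n(k)=\sum_{i\le M}V_i+\sum_{i\le k}(1-Y_i)+\sum_{i\le n-M-k}Z_i,\qquad0\le k\le n-M .
\]
Given all these variables, let $B$ be binomial $(n-M,\,p_0/(1-\omega))$. Then $T_n(B)$ has the distribution of $S_n$. The increments of $T_n$ lie in $[1-2\vep,1]$.

Write $x_a=x$ and $x_b=x'$. On the event $G_n=\{T_n(0)<x_n\le T_n(n-M)\}$, define
\[
K_n=\min\{k:T_n(k)\ge x_n\},\qquad R_n=T_n(K_n)-x_n\in[0,1).
\]
Outside $G_n$, put $K_n=R_n=0$.

\begin{lemma}\label{l2}
We have $\Pr(G_n)\to1$ and $K_n=np_0+x_n-n\mu+o_P(s)$. Moreover,
\[
\Err(X)=\Pb(y)+\Pb(y')+\frac{\phi(z)}s\big(\E R_b-\E R_a-r\Lambda\rho+\zeta\big),
\]
where $\limsup|\zeta|\le4\vep$.
\end{lemma}

\begin{proof}
By (\ref{uv}), $M=n\omega+O_P(\sqrt s)$. Consider a deterministic integer $k=np_0+O(s)$. Both $np_0$ and $nq_0$ are at least $(1+o(1))s^2$, so $0\le k\le n-M$ with probability tending to one. Given $M$, the mean of $T_n(k)$ is
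\[
n\mu+(k-np_0)(1-u-v)+(M-n\omega)(\E V_1-u),
\]
and its variance is at most $M+kv+(n-M-k)u=O_P(s)$. Hence $T_n(k)=n\mu+k-np_0+O_P(\sqrt s)$. Since $T_n$ is increasing, the first two assertions follow.

The conditional mean of $B$ is $np_0+o_P(s)$ and its conditional variance is $s^2(1+o_P(1))$. By the local limit theorem, $s\Pr\{B=k\mid M\}$, evaluated at $k=K_n-1$ or $k=K_n$, tends to $\phi(z)$ in probability.

Let $\psi(h)=\Pr\{h+U\ge0\}-1_{\{h\ge0\}}$. This function equals $h+\frac12$ on $[-\frac12,0)$, equals $h-\frac12$ on $[0,\frac12]$, and vanishes elsewhere. We have
\[
\Pr\{S_n+U\ge x_n\}-\Pr\{S_n\ge x_n\}=\E\sum_k\Pr\{B=k\mid M\}\,\psi(T_n(k)-x_n).
\]
At most two terms of the sum are nonzero, and on $G_n$ only $k=K_n-1$ and $k=K_n$ can contribute. Their values of $\psi$ add up to $R_n-\frac12$ with an error of at most $2\vep$. Indeed, $\psi(h)+\psi(h-1)=h-\frac12$ for $0\le h<1$, and $\psi$ is $1$-Lipschitz on the negative axis. The sum is $O(1/s)$ uniformly on $\{M\le n/2\}$, and $\Pr\{M>n/2\}=O(s^{-2})$ by Chebyshev's inequality. Bounded convergence gives
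\begin{equation}\label{unsmooth}
\Big|\Pr\{S_n+U\ge x_n\}-\Pr\{S_n\ge x_n\}-\frac{\phi(z)}s\big(\E R_n-\tfrac12\big)\Big|\le\frac{\phi(z)}s(2\vep+o(1)).
\end{equation}

Apply Lemma \ref{l1} to both tails. Since $\lambda_b=\lambda_a\sqrt{a/b}$, the two skewness terms cancel up to $o(1/s)$. Thus
\begin{align*}
\Pr\{S_a+U\ge x\}+\Pr\{S_b+U<x'\}
&=\Pb\Big(\frac{y}{\sqrt{1-\rho}}\Big)+\Pb\Big(\frac{y'}{\sqrt{1-\rho}}\Big)+o(1/s)\\
&=\Pb(y)+\Pb(y')-z\phi(z)\rho+o(1/s).
\end{align*}
Now use (\ref{unsmooth}) and $zs\rho=w\rho/2+o(1)=r\Lambda\rho+o(1)$.
\end{proof}

The next lemma is the central step. It shows that $\E R_b-\E R_a$ can exceed $\fr\tau$ only at a proportional cost in variance.

\begin{lemma}\label{l3}
$\E R_b-\E R_a\le\fr\tau+\Lambda\rho/(1-\vep)+o(1)$.
\end{lemma}

\begin{proof}
By unimodality, adding one trial changes the binomial $(n,\omega)$ distribution in total variation by $\omega$ times its largest atom. The distance between the laws of $M_a$ and $M_b$ is therefore $O\big((\ell/a)\sqrt{a\omega}\big)=O(s^{-1/2})$. We couple them so that $\Pr\{M_a=M_b\}\to1$, and use the same sequences $(Y_i),(Z_i),(V_i)$ for $n=a$ and $n=b$.

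Let $j=\lfloor\tau\rfloor=O(s)$ and $h=a-M_a-K_a$. By Lemma \ref{l2}, there is an event $G\subseteq G_a\cap G_b\cap\{M_a=M_b\}$ with $\Pr(G)\to1$ on which $K_a\ge j$ and each of $K_a,h$ lies in a deterministic interval of length $o(s)$. On $G$,
\begin{equation}\label{couple}
T_b(K_a-j)-x'=R_a+\fr\tau+\Delta,\qquad
\Delta=\sum_{i=K_a-j+1}^{K_a}Y_i+\sum_{i=h+1}^{h+\ell+j}Z_i .
\end{equation}
The right side of the first equation is nonnegative. Since $R_b$ is the least nonnegative value of $T_b(k)-x'$, we obtain $R_b\le R_a+\fr\tau+\Delta$.

On $G$, the two ranges of summation lie in deterministic ranges with $j+o(s)$ and $\ell+j+o(s)$ terms. As $u+v=O(1/s)$,
\[
\E[\Delta1_G]\le\tau v+(\ell+\tau)u+o(1)\le\Lambda\Big(\frac{v}{1-\mu}+\frac u\mu\Big)+o(1).
\]
The lemma follows from (\ref{uv}) and $0\le R_n<1$.
\end{proof}

\begin{lemma}\label{l4}
Let $0<\eta<\frac14$, suppose that $\fr\tau\le1-3\eta$, and put $\rho_0=(1-\fr\tau-2\eta)/\Lambda$. For large $s$ and each $\theta\in[0,\eta]$, there is a variable $X_\theta$ with mean $\mu$ and two values $u$ and $1-v$ such that:
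\begin{itemize}
\item[(i)] $\rho=\rho_0+O(s^{-2})$, with $(u,v)=(\mu\rho,0)$ if $\Lambda=\mu(\ell+\tau)$ and $(u,v)=(0,(1-\mu)\rho)$ otherwise;
\item[(ii)] the number $\kappa_a=(x-au)/(1-u-v)$ satisfies $\lceil\kappa_a\rceil-\kappa_a=\theta$;
\item[(iii)] $\Err(X_\theta)\ge\Pb(y)+\Pb(y')+\frac{\phi(z)}s(\Pi-\eta-o(1))$, uniformly in $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
For either choice of $(u,v)$ in (i), the variance is $(\mu-u)(1-v-\mu)=(1-\rho)\mu(1-\mu)$, in agreement with the definition of $\rho$. The derivative of $\kappa_a$ with respect to $\rho$ is $-\mu(a-x)/(1-u)^2$ in the first case and $(1-\mu)x/(1-v)^2$ in the second. Its absolute value is asymptotic to $s^2$ in both. We can therefore take the least $\rho\in[\rho_0,\rho_0+2/s^2]$ that satisfies (ii).

For large $s$ there are no middle values, $T_n(k)=nu+k(1-u-v)$, and $R_a=\theta+o(1)$. In (\ref{couple}) we have $\Delta=jv+(\ell+j)u=\Lambda\rho_0+o(1)$. Hence
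\[
0\le R_a+\fr\tau+\Delta=\theta+1-2\eta+o(1)<1-u-v,
\]
so this number is $R_b$. Consequently,
\[
R_b-R_a-r\Lambda\rho=\Pi-2\eta(1-r)+o(1)\ge\Pi-\eta-o(1).
\]
None of these quantities depends on $\vep$, so Lemma \ref{l2} gives (iii). The estimate is uniform because $\theta$ may vary along the sequence.
\end{proof}

We can now complete the proof of Theorem \ref{t1}. For the upper bound, take any sequence of variables $X$. By passing to subsequences, we may assume that $s\rho$ is bounded or tends to infinity.

Suppose that $s\rho$ is bounded. Average the bound of Lemma \ref{l3}, with weight $r(1-\vep)$, and the trivial bound $\E R_b-\E R_a\le1$, with the remaining weight. This gives
\[
\E R_b-\E R_a-r\Lambda\rho\le1-r(1-\vep)(1-\fr\tau)+o(1)\le\Pi+\vep+o(1).
\]
Since $\vep$ is arbitrary, Lemma \ref{l2} yields the required inequality.

Suppose that $s\rho\to\infty$. We may also assume that $\rho$ converges. If $\rho\to1$, then $\Err(X)\to0$ by Chebyshev's inequality. Otherwise the Berry--Esseen inequality gives
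\[
\Err(X)=\Pb\Big(\frac{y}{\sqrt{1-\rho}}\Big)+\Pb\Big(\frac{y'}{\sqrt{1-\rho}}\Big)+O(1/s)
\le\Pb(y)+\Pb(y')-c\rho+O(1/s)
\]
for some $c>0$. This is eventually less than $\Pb(y)+\Pb(y')$.

The equality statement follows from Lemma \ref{l4} on letting $\eta\downarrow0$. \qed

\section{Proof of Theorem 2}

We begin with facts that apply to all the schemes. Let
\[
\sigma=\sqrt{m\mu(1-\mu)},\qquad\xi=\frac{x-a\mu}\sigma,\qquad\xi'=\frac{b\mu-x'}\sigma,
\]
so that $\xi+\xi'=w/\sigma$. For a fixed sample size we use windows with $a=b=m$. They satisfy
\[
w=\tau,\qquad r=\frac1{2\max\{\mu,1-\mu\}},\qquad y=\xi,\qquad y'=\xi'.
\]
For the sequential scheme we identify $(a,b]$ with the window having $x=\gamma-\beta a$ and $x'=\gamma-\beta b$. It satisfies
\[
\tau=\beta\ell,\qquad w=(\mu+\beta)\ell,\qquad r=\frac{\mu+\beta}{2\max\{\mu(1+\beta),(1-\mu)\beta\}},
\]
\[
\frac am=1-\frac{\xi\sigma}\gamma,\qquad\frac bm=1+\frac{\xi'\sigma}\gamma,\qquad
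y=\xi\sqrt{\frac ma},\qquad y'=\xi'\sqrt{\frac mb},\qquad\frac\sigma\gamma\le\frac1\sigma .
\]
In each scheme $r$ depends only on $\mu$, and we write $\Pi(\tau)=1-r+r\fr\tau$.

If $\sigma\to\infty$ and $\xi,\xi'\to z$, these formulas give $s\sim\sigma$ and $y+y'=w/\sigma+o(1/\sigma)$. By the convexity of $\Pb$ on $(0,\infty)$,
\begin{equation}\label{normal}
\Pb(y)+\Pb(y')\ge\delta+\frac{\phi(z)}\sigma\big(2z\sigma-w+o(1)\big).
\end{equation}
Equality holds for {\it central} windows, by which we mean those with $\xi,\xi'=z+O(1/\sigma)$.

For a procedure in the sequential scheme, let $A_\mu=\{n:\mu\in C(n)\}$ be its acceptance sets. Put $\Omega(A)=\sum_{n\in A}\frac\gamma{n(n+1)}$. As in \cite{Crow}, interchanging the sum and the integral gives $\W(C)=\int_J\Omega(A_\mu)\,d\mu$. If $\mu\in J$ and $\xi,\xi'\to z$, then $(a+1)(b+1)=m^2(1+o(1/\sigma))$, and so
\begin{equation}\label{weight}
\Omega((a,b])=\frac{\gamma\ell}{(a+1)(b+1)}=\frac{w+o(1)}m .
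\end{equation}

\begin{lemma}\label{l5}
Let $0<\eta<\frac14$, and put $\Pi^+(\tau)=\Pi(\tau)+\eta$ and $\Pi^-(\tau)=\Pi(\tau+\eta)-3\eta$. The following statements hold for sufficiently large $\sigma$.
\begin{itemize}
\item[(i)] Uniformly for $\mu\in(0,1)$, a central window with $w-\Pi^+(\tau)\ge2z\sigma$ has $\Err^*\le\delta$.
\item[(ii)] Uniformly for $\mu\in J$, a window with $\Err^*\le\delta$ has $w-\Pi^-(\tau)\ge2z\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
A sequence of counterexamples to (i) would contradict Theorem \ref{t1} and the equality case of (\ref{normal}).

Along a sequence of counterexamples to (ii), we would have $\xi+\xi'\le2z+o(1)$. For Bernoulli data, the central limit theorem gives the window coverage $\Phi(\xi)-\Phi(-\xi')+o(1)$. The only interval of length at most $2z$ with normal probability at least $1-\delta$ has endpoints $\pm z$. Hence $\xi,\xi'\to z$.

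If $\fr\tau<1-\eta$, then Theorem \ref{t1} and (\ref{normal}) give $w-\Pi(\tau)\ge2z\sigma-o(1)$, while $\Pi^-(\tau)\le\Pi(\tau)-2\eta$. If $\fr\tau\ge1-\eta$, lower $x'$ by at most $\eta$ so that $\tau$ becomes an integer. This does not increase $\Err^*$, raises $y'$ by at most $(\eta+o(1))/\sigma$, and changes $r$ by $o(1)$. Applying Theorem \ref{t1} to the new window, we find that the original one satisfies $w+\eta-(1-r)\ge2z\sigma-o(1)$, while $\Pi^-(\tau)\le1-r-2\eta$. Both cases contradict the failure of (ii).
\end{proof}

The effect of rounding is averaged by the following lemma.

\begin{lemma}\label{l6}
Let $f>0$ be continuously differentiable on $J$, with $f'$ having finitely many zeros. Let $g\ge0$, $g_1$ and $g_2$ be continuous on $J$. For real $\alpha,\alpha_0$, put $d_i(\mu)=g_1(\mu)+g_2(\mu)\fr{\alpha i+\alpha_0}$, and let $\overline d(\mu)$ be the Ces\`aro limit of this sequence. If
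\[
I(\mu)=\#\{i\in\mathbb Z:\ i\ge0,\ i-d_i(\mu)<Tf(\mu)\},
\]
then $\int_Jg\,(I-Tf)\,d\mu\to\int_Jg\,(\frac12+\overline d)\,d\mu$ as $T\to\infty$.
\end{lemma}

\begin{proof}
The Ces\`aro limit exists by periodicity or by Weyl's equidistribution theorem. Suppose first that $g_1$ and $g_2$ are constant. The function $F(t)=\#\{i\ge0:i-d_i<t\}-t$ is bounded for $t>0$. Comparing the count with $\lceil t\rceil=\#\{i\ge0:i<t\}$ gives
\[
\int_0^LF(t)\,dt=\frac L2+\sum_{0\le i\le L}d_i+O(1)=\Big(\frac12+\overline d+o(1)\Big)L .
\]
Hence $\int_0^\infty F(Tt)h(t)\,dt\to(\frac12+\overline d)\int_0^\infty h(t)\,dt$ for step functions $h$, and then for every integrable $h$. The substitution $t=f(\mu)$, on each interval where $f$ is strictly monotone, proves the claim.

In general, divide $J$ into short intervals and replace $g_1,g_2$ on each by their maxima or by their minima. Since $I$ is nondecreasing in every $d_i$, this gives upper and lower bounds. Their limits agree as the mesh tends to zero.
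\end{proof}

For the rest of this appendix, let $\beta=0$ and fix $0<\eta<\frac14$. All estimates are uniform for $\mu\in J$, where $\sigma\asymp\sqrt\gamma$. Put
\[
a=\Big\lfloor\frac{\gamma-z\sigma}\mu\Big\rfloor,\qquad
\ell=\Big\lceil\frac{2z\sigma+\frac12-2\eta}\mu\Big\rceil-1,\qquad A^0=\{a+1,\ldots,a+\ell\}.
\]
This is a central window with $\Pi=\frac12$. Let $X_\theta$ be the corresponding variables from Lemma \ref{l4}, which take the values $u=\mu\rho$ and $1$. Draw $\theta$ uniformly from $[0,\eta]$, sample from $X_\theta$, and let $P$ be the resulting distribution of $N$. Every valid procedure has $P(A_\mu)\ge1-\delta$. On the other hand, Lemma \ref{l4} and (\ref{normal}) give
\begin{equation}\label{deficit}
P(A^0)\le1-\delta-\frac{\phi(z)}\sigma(\eta-o(1)).
\end{equation}
For a single $\theta$, the distribution of $N$ has isolated large atoms, which a disconnected acceptance set could exploit. Mixing over $\theta$ removes them, as we now show.

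\begin{lemma}\label{l7}
Let $\xi_n=(n\mu-\gamma)/\sigma$ and $\lambda=\mu\phi(z)/\sigma$. There is $c>0$ such that, for large $\gamma$ and every finite set $A$ of positive integers,
\[
P(A)-P(A^0)\le\lambda(\#A-\ell)-\frac{ck}\sigma\min\Big\{1,\frac k\sigma\Big\}+O(\sigma^{-2}),
\qquad k=\#(A\,\triangle\,A^0).
\]
\end{lemma}

\begin{proof}
For a given $\theta$, let $B_n$ count the ones among the first $n$ samples. It is binomial with parameter $p=(\mu-u)/(1-u)=\mu+O(1/\sigma)$. Put $\kappa_n=(\gamma-nu)/(1-u)$ and $K_n=\lceil\kappa_n\rceil$. Then $\{N\le n\}=\{B_n\ge K_n\}$ and $K_{n-1}-K_n\in\{0,1\}$, so
\[
\Pr\{N=n\}=p\Pr\{B_{n-1}=K_n-1\}+(K_{n-1}-K_n)\Pr\{B_{n-1}=K_n\}.
\]
This vanishes for $n<\gamma$. We have $\kappa_n-np=-\xi_n\sigma/(1-u)$. For $n\ge\gamma$, the local limit theorem therefore shows that each of the two binomial probabilities equals
\[
\frac1{\sigma h_n}\,\phi\Big(\frac{\xi_n}{h_n}\Big)+O(\sigma^{-2}),\qquad
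h_n^2=\frac nm=1+\frac{\xi_n\sigma}\gamma\in[\mu,\,1+|\xi_n|].
\]
Consequently, there is a constant $H>z+1$ such that $P(\{n\})\le\lambda/2$ whenever $|\xi_n|>H$.

If $|\xi_n|\le H$, then $h_n=1+O(1/\sigma)$ and $n-a=O(\sigma)$. By parts (i) and (ii) of Lemma \ref{l4},
\[
\kappa_n=\kappa_a-\frac{(n-a)u}{1-u}\equiv-\theta-\frac{(n-a)\mu\rho_0}{1-\mu\rho_0}+O(1/\sigma)\pmod1 .
\]
We can have $K_{n-1}\ne K_n$ only if $\kappa_n$ is within $O(1/\sigma)$ of an integer. This confines $\theta$ to a set of measure $O(1/\sigma)$. Hence $P(\{n\})=\mu\phi(\xi_n)/\sigma+O(\sigma^{-2})$.

Let $e_n=P(\{n\})-\lambda$ for $n\in A^0$, and $e_n=\lambda-P(\{n\})$ otherwise. Then
\[
P(A)-P(A^0)=\lambda(\#A-\ell)-\sum_{n\in A\triangle A^0}e_n .
\]
At the endpoints of $A^0$ we have $\xi_n=\pm z+O(1/\sigma)$. The estimates above thus give, for some $c_1>0$ and all $n$,
\[
e_n\ge\frac{c_1}\sigma\min\big\{1,\big||\xi_n|-z\big|\big\}-O(\sigma^{-2}).
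\]
The points $\xi_n$ are $\mu/\sigma$ apart. Among any $k$ of them, at least half are at distance at least $(k/8-1)\mu/\sigma$ from both $z$ and $-z$. Summing the lower bounds for $e_n$ proves the lemma, because the error $O(k\sigma^{-2})$ is absorbed by the main term unless $k$ is bounded.
\end{proof}

To finish the proof of Theorem \ref{t2}, we show that every valid procedure satisfies
\begin{equation}\label{pointwise}
\Omega(A_\mu)\ge\frac\mu m\,(\ell+1-o(1)).
\end{equation}
We may assume that $\Omega(A_\mu)\le\mu(\ell+1)/m$. Let $A=\{n\in A_\mu:|\xi_n|\le\ln\gamma\}$. Hoeffding's bound $\Pr\{|S_n-n\mu|\ge t\}\le2e^{-2t^2/n}$ gives $P(A)\ge1-\delta-o(1/\sigma)$. For $n\in A$,
\begin{equation}\label{expand}
\frac\gamma{n(n+1)}=\frac\mu m\Big(1-\frac{2\sigma\xi_n}\gamma+O\Big(\frac{\ln^2\gamma}\gamma\Big)\Big).
\end{equation}
Our assumption therefore implies $\#A\le\ell+O(\ln\gamma)$. By (\ref{deficit}) and Lemma \ref{l7}, it follows that
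\[
\#A\ge\ell+1,\qquad\#(A\,\triangle\,A^0)=O\big(\sqrt{\sigma\ln\gamma}\big).
\]
Since $\sum_{n\in A^0}\xi_n=O(1)$, we get $\sum_{n\in A}\xi_n=o(\sigma)$. Summing (\ref{expand}) now gives $\Omega(A)=\frac\mu m(\#A+o(1))$, which proves (\ref{pointwise}).

Integrate (\ref{pointwise}) over $J$, and apply Lemma \ref{l6} with
\[
T=\sqrt\gamma,\qquad f=\frac{2z\sqrt{1-\mu}}\mu,\qquad g=\mu^2,\qquad d_i=\frac{\frac12-2\eta}\mu .
\]
The result is $\W(C)\ge\Len[\frac{1+\mu}2-2\eta]-o(1/\gamma)$. Since $\eta$ is arbitrary, the theorem follows. \qed

\section{Proof of Theorem 3}

Take $\gamma\ge D\ge\max\{2,8z^2\}$, and let $F(\mu)=(\gamma-z\widetilde\sigma)/\mu$. Then $z\widetilde\sigma\le\gamma/2$ and $\widetilde\sigma\ge z$, so $\mu F'=z\gamma/(2\widetilde\sigma)-F<0$. Thus $a(\mu)$ is nonincreasing. So is $b(\mu)-a(\mu)$, and hence $b(\mu)$. It follows that each $C(n)$ is an interval.

Let $a_0$ and $\ell_0$ be the values of $a$ and $b-a$ obtained on replacing $\widetilde\sigma$ by $\sigma=\sqrt{\gamma(1-\mu)}$. By Lemma \ref{l5}(i), there is a number $\sigma_*=\sigma_*(\delta,\eta)$ such that, for $\sigma\ge\sigma_*$, every window $(a',a'+\ell_0]$ with $a_0-2\le a'\le a_0$ has $\Err^*\le\delta$. We have $a\le a_0$, $b-a\ge\ell_0$ and
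\[
b-\ell_0>\frac{\gamma-z\widetilde\sigma}\mu+\frac{2z(\widetilde\sigma-\sigma)}\mu-2\ge a_0-2 .
\]
Hence $(a,b]$ contains such a window, namely the one with $a'=\min\{a_0,b-\ell_0\}$. This proves coverage for $\sigma\ge\sigma_*$.

Suppose that $\sigma<\sigma_*$. We have $\gamma-a\mu\ge z\sqrt D$, and the number $h=b\mu-\gamma$ is at least $z\sqrt D-1$. Also $\Var S_a\le\sigma^2$ and $\Var S_b\le\sigma^2+h$. For large $D$, Chebyshev's inequality gives
\[
\Pr\{N\notin(a,b]\}\le\frac{\sigma_*^2}{z^2D}+\frac{\sigma_*^2+h}{h^2}\le\delta .
\]
The required size of $D$ depends only on $\delta$ and $\eta$.

Finally, $\widetilde\sigma=\sigma+o(1)$ uniformly on $J$ as $\gamma\to\infty$, so (\ref{weight}) applies. Use Lemma \ref{l6} as at the end of Appendix B, with $d_i=(\frac12+\eta)/\mu$ for a lower bound and $d_i=(\frac12+\eta')/\mu$ for an upper bound, where $\eta'>\eta$. Letting $\eta'\downarrow\eta$ gives the formula for $\W(C)$. \qed

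\section{Proof of Theorem 4}

Fix $0<\eta<\frac14$, put $\nu=\mu+\beta$, and define
\[
I^\pm(\mu)=\#\{i\in\mathbb Z:\ i\ge0,\ \nu i-\Pi^\pm(\beta i)<2z\sigma\}.
\]
Then $\nu I^\pm=2z\sigma+O(1)$. The Ces\`aro limit of $\fr{\beta i}$ is $\frac12(1-1/Q)$, and that of $\fr{\beta i+\eta}$ tends to the same value as $\eta\downarrow0$. Apply Lemma \ref{l6} with
\[
T=\sqrt\gamma,\qquad f=2z\sqrt{\mu(1-\mu)}\,\nu^{-3/2},\qquad g=\nu^2,\qquad d_i=\Pi^\pm(\beta i)/\nu .
\]
It gives $\int_J\nu I^\pm/m\,d\mu=\Len[c^\pm]+o(1/\gamma)$, where, as $\eta\downarrow0$, both functions $c^\pm$ converge uniformly to
\begin{equation}\label{const}
\frac\nu2+1-r+\frac r2\Big(1-\frac1Q\Big)=c_\beta(\mu).
\end{equation}
It remains to place the infimum of $\W$ between these two integrals, up to $o(1/\gamma)$.

First consider a valid monotone procedure. Its acceptance sets have the form $(a,b]$ with $0\le a<b\le\infty$. We claim that $\Omega((a,b])\ge(\nu I^--o(1))/m$ uniformly on $J$. We may assume that $\Omega((a,b])\le\nu I^-/m$. The event $a<N\le b$ confines $\gamma/(N+1)$ to the interval $[\gamma/(b+1),\gamma/(a+1))$, whose length is $\Omega((a,b])\le(2z\sigma+O(1))/m$. For Bernoulli data, $\frac m\sigma\big(\frac\gamma{N+1}-\nu\big)$ is asymptotically standard normal. As in Lemma \ref{l5}, validity forces $\xi,\xi'\to z$, so (\ref{weight}) applies. Every window $(a,a+i]$ with $i\ge\ell$ has $\Err^*\le\delta$. By Lemma \ref{l5}(ii), no such $i$ is counted in $I^-$. Thus $\ell\ge I^-$, which proves the claim.

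For the construction, observe that
\[
\nu i-\Pi(\beta i)=\mu i+(1-r)(\beta i-1)+r\lfloor\beta i\rfloor
\]
is increasing in $i$. Hence $i=I^+$ satisfies $\nu i-\Pi^+(\beta i)\ge2z\sigma$. For $\mu\in J$, put
\[
a(\mu)=\Big\lfloor\frac{\gamma-z\sigma}\nu\Big\rfloor,\qquad b_0(\mu)=a(\mu)+I^+(\mu),\qquad
b(\mu)=\max_{\mu\le\mu'\le\mu_2}b_0(\mu').
\]
For large $\gamma$, Lemma \ref{l5}(i) shows that $(a,b_0]$, and therefore $(a,b]$, has $\Err^*\le\delta$.

The functions $(\gamma\pm z\sigma)/\nu$ have derivative at most $-c\gamma$ on $J$, for some $c>0$. Thus $a$ is nonincreasing, and $b$ is nonincreasing by definition. Since $b_0=(\gamma+z\sigma)/\nu+O(1)$, we have $b=b_0+O(1)$. Moreover, $b(\mu)\ne b_0(\mu)$ only if $I^+$ changes its value within $O(1/\gamma)$ of $\mu$.

Such a change occurs only at a solution of $\nu i-\Pi^+(\beta i)=2z\sigma$ with $i=O(\sqrt\gamma)$. On each side of $\mu=\beta/(1+2\beta)$, the left side is a rational function of $\mu$ of bounded degree. The rational function $\sigma^2$ has a simple zero at $\mu=1$, so it is not a square. Squaring the equation therefore shows that it has $O(1)$ solutions for each $i$. Hence $b=b_0$ outside a set of measure $O(\gamma^{-1/2})$, and (\ref{weight}) gives
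\[
\int_J\Omega((a,b])\,d\mu=\int_J\frac{\nu I^+}m\,d\mu+o(1/\gamma).
\]

Extend the windows by $(a(\mu_1),\infty)$ for $\mu<\mu_1$ and by $(0,b(\mu_2)]$ for $\mu>\mu_2$. Coverage is preserved. Indeed, in the first case $X\le1-\frac{1-\mu_1}{1-\mu}(1-X)$, which has mean $\mu_1$. In the second case $X\ge\frac{\mu_2}\mu X$, which has mean $\mu_2$. The limits
\[
\underline\mu(n)=\inf\{\mu\in(0,1):a(\mu)<n\},\qquad\overline\mu(n)=\inf\{\mu\in(0,1):b(\mu)<n\},
\]
with $\inf\emptyset=1$, now define a valid monotone procedure with the required value of $\W$.

Finally, (\ref{const}) gives
\[
2\,(c_\beta-c_0)=\Big(\beta-\frac1Q\Big)+(1-r)\Big(1+\frac1Q\Big).
\]
Both terms are nonnegative for $\beta>0$, and $r=1$ only at $\mu=\beta/(1+2\beta)$. \qed

\section{Proof of Theorem 5}

For each $\mu$, a monotone procedure accepts an interval of values of $S_m$. The area $\W$ is the integral over $J$ of the length of this interval divided by $m$. Fix a positive integer $Q$ and $0<\eta<\frac14$. With $r=1/(2\max\{\mu,1-\mu\})$, define
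\[
I^\pm(\mu)=\#\{i\in\mathbb Z:\ i\ge0,\ i/Q-\Pi^\pm(i/Q)<2z\sigma\}.
\]
Apply Lemma \ref{l6} with $T=\sqrt m$, $f=2zQ\sqrt{\mu(1-\mu)}$, $g=1/Q$ and $d_i=Q\,\Pi^\pm(i/Q)$. It gives $\int_JI^\pm/(Qm)\,d\mu=\Len[c^\pm]+o(1/m)$, where, as $\eta\downarrow0$, both $c^\pm$ converge uniformly to
\[
\frac1{2Q}+1-r+\frac r2\Big(1-\frac1Q\Big)=c_{\rm fix}(\mu)+O(1/Q).
\]

Every acceptance interval is contained in a window $[x',x)$ that has endpoints in $Q^{-1}\mathbb Z$ and is longer by at most $2/Q$. For a valid procedure, Lemma \ref{l5}(ii), applied to this window and its enlargements, shows that $x-x'\ge I^-/Q$. This gives the lower bound.

For the upper bound, note that $\tau-\Pi(\tau)=(1-r)(\tau-1)+r\lfloor\tau\rfloor$ is nondecreasing. On $J$, put
\[
x'(\mu)=\frac{\lfloor Q(m\mu-z\sigma)\rfloor}Q,\qquad
x(\mu)=\max_{\mu_1\le\mu'\le\mu}\Big(x'(\mu')+\frac{I^+(\mu')}Q\Big).
\]
For large $m$, both functions are nondecreasing, and $[x',x)$ has $\Err^*\le\delta$ by Lemma \ref{l5}(i). The counting argument of Appendix D applies with $m$ in place of $\gamma$ and with the break point $\mu=\frac12$. It shows that $x-x'-I^+/Q$ is bounded and vanishes outside a set of measure $O(m^{-1/2})$. Extend the windows by $(-\infty,x(\mu_1))$ for $\mu<\mu_1$ and by $[x'(\mu_2),\infty)$ for $\mu>\mu_2$. Inverting them as in Appendix D gives a valid monotone procedure with $\W=\Len[c^+]+o(1/m)$. Letting $\eta\downarrow0$ and then $Q\to\infty$ proves the formula.

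For $\mu\le\frac12$, the inequality $c_0<c_{\rm fix}$ is equivalent to $(1-\mu)^2>\frac12$. For $\mu>\frac12$, it is equivalent to $2\mu(1-\mu)>1$, which never holds. \qed

\end{document}
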